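# Smoothing with Hierarchical Surpluses: Sharp Rates for Regularized Sparse Grid Density Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sparse grid density estimators are commonly regularized with $\lambda$ times the sum of the squared hierarchical coefficients. We ask what this penalty does to a smooth density. We consider densities on $[0,1]^d$ that vanish on the boundary and have a square integrable mixed first derivative. On grids fine enough to resolve $\lambda$, the penalty leaves a bias of order $1/\log(1/\lambda)$ at some grid points, and we compute its limit. With $M$ samples and regular sparse grids of level $\ell$, where $2^\ell/\sqrt M\to\infty$, the best mean integrated squared error has order $M^{-1/2}(\log M)^{(d-3)/2}$ for every such density, however smooth. The nowhere differentiable Takagi density is estimated faster, at the rate $M^{-2/3}$ up to logarithms. For the smooth densities, residual-based cross validation loses a further factor $\log M$. We then weight the coefficients of level $l$ by $2^{\theta l}$ and determine the optimal error for every $\theta\ge0$, assuming mixed second derivatives. On these grids the rate is discontinuous at $\theta=1$. For $d\ge2$, this is the only exponent for which regularization improves on the order attained by tuning the level alone.

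## 1 Introduction

Let $\boldsymbol x_1,\dots,\boldsymbol x_M$ be independent samples from a density $f$ on $\Omega=[0,1]^d$. Peherstorfer, Pflüger and Bungartz [11], building on [5], estimate $f$ by a penalized projection of the empirical measure onto the hat functions of a sparse grid. Their experiments use the penalty $\lambda\sum\alpha_{\boldsymbol t}^2$, where the $\alpha_{\boldsymbol t}$ are the hierarchical coefficients, or surpluses. This choice comes from [12]. Its matrix is the identity, and it is motivated by the fact that surpluses are second differences. The parameter $\lambda$ is meant to balance fit and smoothness, as a bandwidth does, and is chosen by cross validating the residual of the linear system. We ask how well $\lambda$ does this job, and which value the cross validation selects.

Earlier analyses do not answer this. The consistency argument in [11] sets $\lambda=0$. Roberts and Bolt [14] also omit the penalty and outline a bound $\mathcal O(M^{-4/5}(\log M)^{2d})$ for the mean integrated squared error (MISE). Kazashi and Nobile [6], followed by [15], prove upper bounds for penalties given by a reproducing kernel of finite trace, but the kernel of the surplus penalty has infinite trace. The saturation theory of ridge methods [8] shows that the bias cannot decay faster than $\lambda$. Here that would still allow an MISE of $M^{-2/3}$, up to logarithms. Level-dependent weights have been tried in regression [7], and mixed Sobolev penalties are analyzed in [1, 9].

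We prove the following for every density that vanishes on $\partial\Omega$ and has a square integrable mixed first derivative.

- **Bias.** If $\lambda$ is small and the level exceeds $\log_2(1/\lambda)$ by a suitable constant, the squared $L^2$ bias has order $\lambda/\log^2(1/\lambda)$. The bias at a fixed grid point, multiplied by $\log_2(1/\lambda)$, has an explicit limit, which is nonzero at some point (Theorems 4.1 and 4.4).
- **Risk.** We find the order of the MISE at the best $\lambda$, uniformly in the level and the sample size, once both are large. From level $\frac12\log_2M$ on, it is $M^{-1/2}(\log M)^{(d-3)/2}$ (Theorem 4.2).
- **Cross validation.** On slightly finer regular grids, the rule of [11] selects $\lambda$ of order $M^{-1/2}(\log M)^{(d-1)/2}$. Its error exceeds the optimum by a factor of order $\log M$ (Theorem 4.6).

For densities with mixed second derivatives we also treat the weights $2^{\theta l}$. From level $\frac12\log_2M$ on, the exponent of $1/M$ in the best MISE tends to $3/4$ as $\theta\to1$, but equals $4/5$ at $\theta=1$.

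The mechanism is simple, although the following description is only heuristic. A spike of width $h$ at a dyadic point has about $2\log_2(1/h)$ surpluses of equal size. Adding it to a smooth function changes the penalty to first order and costs almost nothing in $L^2$. The estimator therefore lowers its penalty by forming creases along dyadic hyperplanes. The effect resembles the boundary bias of smoothing splines [13], except that it occurs on a dense set. The same expansion of a spike is used for condition number estimates in [10].

Sec. 2 fixes the setting and Sec. 3 studies the smoothing operator. Sec. 4 contains the main theorems, and Sec. 5 gives two examples.

## 2 Density estimation with surplus penalties

Let $\mathcal D$ be the set of points $t=i2^{-l}\in(0,1)$ with $i$ odd, and write $l(t)=l$. With $\phi(x)=\max\{1-|x|,0\}$, the hats and surpluses are
$$\phi_t(x)=\phi(2^{l(t)}(x-t)),\qquad \alpha_t(u)=u(t)-\tfrac12\big[u(t-2^{-l(t)})+u(t+2^{-l(t)})\big].$$
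For $\boldsymbol t\in\mathcal D^d$ we take tensor products and put $l(\boldsymbol t)=\sum_jl(t_j)$. A grid is a finite set $I\subset\mathcal D^d$, so there are no boundary points. The regular sparse grid $I_\ell=\{l(\boldsymbol t)\le\ell+d-1\}$ has $N_\ell\asymp2^\ell\ell^{d-1}$ points [2].

Fix $\theta\ge0$ and put $p=1+\theta$. The estimator is $\hat f_\lambda=\sum_{\boldsymbol t\in I}\hat\alpha_{\boldsymbol t}\phi_{\boldsymbol t}$, where
$$(R+\lambda C)\hat\alpha=b,\qquad R_{\boldsymbol{st}}=(\phi_{\boldsymbol s},\phi_{\boldsymbol t}),\quad C=\operatorname{diag}(2^{\theta l(\boldsymbol t)}),\quad b_{\boldsymbol t}=\frac1M\sum_i\phi_{\boldsymbol t}(\boldsymbol x_i).\tag{2.1}$$
The penalty of [11] is the case $\theta=0$. Unmarked norms are $L^2$ or Euclidean norms. Implied constants may depend on $d$, $\theta$ and $f$, but not on $M$, $\lambda$ or $I$.

Define the operators
$$k_l=2^{-\theta l}\sum_{l(t)=l}(\cdot,\phi_t)\phi_t,\quad k=\sum_{l\ge1}k_l,\quad K=k^{\otimes d},\quad K_I=\sum_{\boldsymbol t\in I}2^{-\theta l(\boldsymbol t)}(\cdot,\phi_{\boldsymbol t})\phi_{\boldsymbol t}\le K.$$
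Let $S_\lambda=K_I(K_I+\lambda)^{-1}$, and let $S_0=P_I$ be the orthogonal projection onto the span of the hats. Then $\hat f_\lambda$ is the sample mean of the kernel sections $S_\lambda(\cdot,\boldsymbol x_i)$. Hence
$$\mathrm{MISE}=\mathbb E\|\hat f_\lambda-f\|^2=\|f-S_\lambda f\|^2+M^{-1}\big(\operatorname{tr}(fS_\lambda^2)-\|S_\lambda f\|^2\big),\tag{2.2}$$
where $f$ acts by multiplication inside the trace. We write $\lambda_n=2^{-pn}$. Let $n(\lambda)$ be the least $n\ge1$ with $\lambda_n\le\lambda$, and $n(0)=\infty$.

Let $\mathcal H^1$ and $\mathcal H^2$ be the $d$-fold Hilbert tensor powers of $H_0^1(0,1)$ and $H^2\cap H_0^1(0,1)$, with the norms $\|u'\|$ and $\|u''\|$ on the factors. They consist of the functions in $H^1_{\rm mix}$ and $H^2_{\rm mix}$ that vanish on $\partial\Omega$. We call $f$ *admissible* if $\theta=0$ and $f\in\mathcal H^1$, or if $\theta>0$ and $f\in\mathcal H^2$. The corresponding one-dimensional space is denoted by $X$.

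In one dimension, let $\mathcal D_n=\{t:l(t)\le n\}$ and let $V_n$ be the span of the corresponding hats. Let $P_n$ be the orthogonal projection onto $V_n$, and $u_n\in V_n$ the interpolant of $u$. Write $a_m(u)$ for the Euclidean norm of the surpluses of level $m$. We use the standard identities [2]
$$\|u'\|^2=2\sum_m2^ma_m(u)^2,\qquad \alpha_t(u)=-2^{-l(t)-1}(u'',\phi_t),\tag{2.3}$$
and the bounds $a_m(u)\le2^{(1/2-s)m}\|u^{(s)}\|$ and $\|u-u_n\|\le2^{-sn}\|u^{(s)}\|$ for $s=1,2$.

Table 1 lists the exponents in our results. Its last column is the order of
$$\min_{n\ge1}\big(2^{-\sigma n}n^\kappa+N_n/M\big).\tag{2.4}$$

**Table 1:** Exponents and rates for $\theta\ne1$. In every row, $2p-\sigma\ge1$.

| $\theta$ | $\sigma$ | $\gamma$ | $\kappa$ | $r_\theta(M)$ |
|---|---|---|---|---|
| $0$ | $1$ | $-2$ | $-2$ | $M^{-1/2}(\log M)^{(d-3)/2}$ |
| $0<\theta<\frac32,\ \theta\ne1$ | $2\theta+1$ | $0$ | $d-1$ | $M^{-(2\theta+1)/(2\theta+2)}(\log M)^{d-1}$ |
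| $\frac32$ | $4$ | $1$ | $2d-1$ | $M^{-4/5}(\log M)^{(6d-5)/5}$ |
| $\theta>\frac32$ | $4$ | $0$ | $d-1$ | $M^{-4/5}(\log M)^{d-1}$ |

## 3 The smoothing operator

We first treat the variance and the effect of a finite grid. We then analyze the one-dimensional bias and pass to $d$ dimensions.

**3.1 Variance and truncation.** Hats of one level are orthogonal, so $\|k_l\|=\frac23\lambda_l$. Thus $\|k\|\le\frac23$, and $k_{\le n}=k_1+\dots+k_n$ satisfies $\|k-k_{\le n}\|\le\frac23\lambda_n$. The operator $k$ is injective because the hats span a dense subspace.

Let $Q_m$, $m\ge1$, be the spectral projection of $k$ for $(\lambda_m,\lambda_{m-1}]$. Its rank is at most $\operatorname{rank}k_{\le m}<2^m$. We put $Q_{\boldsymbol m}=\bigotimes_jQ_{m_j}$ and $|\boldsymbol m|=\sum_jm_j$. On the range of $Q_{\boldsymbol m}$ we have $K\asymp2^{-p|\boldsymbol m|}$.

**LEMMA 3.1.** *Let $f$ be a continuous density and $I\supset I_\ell$. Then $\operatorname{tr}S_\lambda^2\lesssim\min\{|I|,N_{n(\lambda)}\}$. If $q=\min\{\ell,n(\lambda)\}$ is large enough, then $\operatorname{tr}(fS_\lambda^r)\gtrsim N_q$ for $r=2,3$. In particular, the variance term of (2.2) is $\asymp N_q/M$ for $I=I_\ell$ and large $q$.*

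*Proof.* The bound $|I|$ is clear. The eigenvalues of $K$ dominate those of $K_I$. So, with $n=n(\lambda)$,
$$\operatorname{tr}S_\lambda^2\lesssim\sum_{\boldsymbol m}2^{|\boldsymbol m|}\min\{1,4^{p(n-|\boldsymbol m|)}\}\lesssim N_n.$$

Fix a dyadic cube on which $f\ge c>0$. It supports $\asymp N_q$ orthonormal tensor product Haar wavelets $z$ whose supports have volume $2^{d+1-q}$. Each $z$ is constant and nonzero on the support of some $\phi_{\boldsymbol t}$ with $l(\boldsymbol t)=q+d-1$. By the Cauchy–Schwarz inequality for the matrix $R+\lambda C$,
$$(z,S_\lambda z)\ge\frac{(z,\phi_{\boldsymbol t})^2}{\|\phi_{\boldsymbol t}\|^2+\lambda2^{\theta l(\boldsymbol t)}}\gtrsim1.$$
Hence $\operatorname{tr}(fS_\lambda^r)\ge c\sum_z(z,S_\lambda^rz)\ge c\sum_z(z,S_\lambda z)^r\gtrsim N_q$. ∎

The bound $\|K-K_{I_\ell}\|\lesssim\lambda_\ell\,\ell^{d-1}$ is immediate. The next lemma avoids its logarithmic factor.

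**LEMMA 3.2.** *For fixed $0<\eta<1$ and $I\supset I_\ell$, we have $0\le K-K_I\lesssim\lambda_\ell^{1-\eta}K^\eta$.*

*Proof.* Split $u=u^-+u^+$ with $u^-=\sum_{m\le l}Q_mu$. Then $(u,k_lu)\le2\lambda_l\|u^-\|^2+2(u^+,ku^+)$, so
$$k_l\lesssim\sum_m2^{-p\max\{l,m\}}Q_m.$$
Inequalities between nonnegative operators are preserved by tensor products. With $\tau=p(1-\eta)$,
$$K-K_I\le\sum_{\boldsymbol l}2^{\tau(|\boldsymbol l|-\ell)}\bigotimes_jk_{l_j}\lesssim2^{-\tau\ell}\sum_{\boldsymbol m}\Big(\prod_j\sum_l2^{\tau l-p\max\{l,m_j\}}\Big)Q_{\boldsymbol m}.$$
The product is $\lesssim2^{-p\eta|\boldsymbol m|}$. ∎

**3.2 One dimension.** Put $H_n=\lambda_n(k+\lambda_n)^{-1}$ and $\tilde H_n=\lambda_n(k_{\le n}+\lambda_n)^{-1}$. Let $A$ be the matrix that maps nodal values on $\mathcal D_n$ to surpluses. The matrix $L=A^{\mathsf T}CA$ represents the penalty in the nodal basis. Its diagonal $D$ is
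$$D_t=2^{\theta l(t)}+\tfrac12\sum_{l(t)<m\le n}2^{\theta m}.$$
Half the gradient of the penalty at $u_n$ is the vector $G_nu=A^{\mathsf T}C\alpha(u_n)$, with entries
$$(G_nu)_t=2^{\theta l(t)}\alpha_t(u)-\tfrac12\sum_{l(t)<m\le n}2^{\theta m}\big[\alpha_{t-2^{-m}}(u)+\alpha_{t+2^{-m}}(u)\big].\tag{3.5}$$
We extend it by zero to $\mathcal D$. The rows of $A$ of one level form a matrix of norm at most $2$. Therefore
$$\|G_mu-G_{m-1}u\|\le2^{1+\theta m}a_m(u),\qquad G_0=0.\tag{3.6}$$

**LEMMA 3.3.** *For $u\in L^2$ we have $\|H_nu\|\ge\frac12\|u-P_nu\|$. For $v\in V_n$ we have $\|H_nv\|\asymp2^{-n/2}\|D^{-1}G_nv\|$, with constants depending only on $\theta$.*

*Proof.* The resolvent identity and $\|k-k_{\le n}\|\le\lambda_n$ show that $\|H_nu\|$ and $\|\tilde H_nu\|$ differ by a factor of at most $2$. The first claim follows from $(1-P_n)\tilde H_n=1-P_n$.

For $v\in V_n$, the function $w=\tilde H_nv\in V_n$ satisfies
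$$(w,z)=\lambda_n\langle\alpha(v-w),C\alpha(z)\rangle\quad\text{for all }z\in V_n.\tag{3.7}$$
Its nodal vector $y$ therefore solves $By=G_nv$. Here $B=L+F$, and $F$ is the nodal mass matrix divided by $\lambda_n$, so $\frac132^{\theta n}\le F\le2^{\theta n}$. Also $\|w\|\asymp2^{-n/2}\|y\|$. It suffices to prove $B^2\asymp D^2$, because inversion then gives $B^{-2}\asymp D^{-2}$.

For $\theta>0$ we have $0\le L\le4\sum_{m\le n}2^{\theta m}$. Hence all eigenvalues of $B$ and $D$ are $\asymp2^{\theta n}$.

Let $\theta=0$, so that $D_t=1+(n-l(t))/2$. A nonzero off-diagonal entry of $L$ has modulus at most $\frac12$. It links a point $s$ with an endpoint $t$ of the support of $\phi_s$, and we then write $s\succ t$. Each $s$ has at most two such $t$. Each $t$ has two such $s$ on every finer level. Thus, for any vector $y$,
$$\sum_s\Big(\sum_{t\prec s}|y_t|\Big)^2\lesssim\sum_tD_ty_t^2,\qquad \sum_t\Big(\sum_{s\succ t}|y_s|\Big)^2\lesssim\sum_sD_s^{3/2}y_s^2.$$
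The second bound uses Cauchy–Schwarz and $\sum_{s\succ t}D_s^{-3/2}\le2\sum_{j\ge0}(1+j/2)^{-3/2}$. It follows that
$$\|(B-D)y\|\le c_1\|D^{3/4}y\|\le\tfrac12\|Dy\|+c_2\|y\|.\tag{3.8}$$
Since $\|y\|\le3\|By\|$ and $\|y\|\le\|Dy\|$, we obtain $\|By\|\asymp\|Dy\|$. ∎

Put $\rho_n^2=2^{-\sigma n}n^\gamma$, with $\sigma$ and $\gamma$ from Table 1.

**LEMMA 3.4.** *Let $\theta\ne1$ and $u\in X$. Then $\|H_nu\|\lesssim\rho_n\|u\|_X$, and $\liminf_n\rho_n^{-1}\|H_nu\|>0$ unless $u=0$. If moreover $\theta<\frac32$, then $G_nu$ converges in $\ell^2(\mathcal D)$ to $Gu$, where $G$ is bounded and injective on $X$.*

*Proof.* We have $\big|\|H_nu\|-\|H_nu_n\|\big|\le\|u-u_n\|$. The right side is $\lesssim\rho_n\|u\|_X$, and is $o(\rho_n)$ if $\theta\le\frac32$. We apply Lemma 3.3 to $u_n$. For $\theta>0$ it gives $\|H_nu_n\|\asymp2^{-(\theta+1/2)n}\|G_nu\|$.

*Case $\theta=0$.* By (2.3), $a_m(u)=o(2^{-m/2})$. By (3.6), the limit $Gu$ exists and $\|Gu-G_nu\|=o(2^{-n/2})$. The part of $G_nu$ on level $l$ has norm $\lesssim2^{-l/2}\|u'\|$. Moreover $n/D_t\le2l(t)$ and $n/D_t\to2$. So $\|nD^{-1}G_nu\|\lesssim\|u'\|$, and $nD^{-1}G_nu\to2Gu$ by dominated convergence.

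It remains to prove injectivity. The matrix $A$ maps the nodal vector of $\phi_s$ to a unit vector. Hence, for $n\ge l(s)$,
$$|\alpha_s(u)|=\Big|\sum_{t\in\mathcal D_n}\phi_s(t)(G_nu)_t\Big|\le2^{n/2}\|G_nu\|.$$
If $Gu=0$, the right side tends to zero, and so $u=0$.

*Case $0<\theta<\frac32$.* Convergence and boundedness follow from (3.6). By (2.3),
$$(Gu)_t=-\tfrac122^{(\theta-1)l(t)}\int u''(x)\,\chi\big(2^{l(t)}(x-t)\big)\,dx,\tag{3.9}$$
$$\chi(x)=\phi(x)-\tfrac12\sum_{j\ge1}2^{(\theta-1)j}\big[\phi(2^jx-1)+\phi(2^jx+1)\big].$$
The function $\chi$ lies in $L^2$ and is supported in $[-1,1]$. Its integral $1-\sum_{j\ge1}2^{(\theta-2)j}$ vanishes only for $\theta=1$.

Let $x$ be an $L^2$ Lebesgue point of $u''$. On each level, take a point $t$ with $x\in\operatorname{supp}\phi_t$. Then $2^{l(t)}$ times the integral in (3.9) tends to $u''(x)\int\chi$. Thus $Gu=0$ forces $u''=0$.

*Case $\theta>\frac32$.* By (3.6), $\|G_nu\|\lesssim2^{(\theta-3/2)n}\|u''\|$, which gives the upper bound. The best linear approximation of $x^2/2$ on an interval of length $h$ has squared error $h^5/720$. Taylor expansion on each cell therefore gives
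$$\liminf_n4^n\|u-P_nu\|\ge\|u''\|/\sqrt{720}\tag{3.10}$$
for $u\in C^2$. This extends to $X$ by density, since $4^n\|u-P_nu\|\le\|u''\|$. Now use the first claim of Lemma 3.3.

*Case $\theta=\frac32$.* We first show that $\|G_nu\|\lesssim\sqrt n\|u''\|$. Put $e_s=2^{l(s)/2}\phi_s$. For a unit vector $y$,
$$\langle G_nu,y\rangle=-\tfrac12\Big(u'',\sum_s(Ay)_se_s\Big).$$
The sum is dominated by $\sum_s|y_s|e_s+Z$, where
$$Z=\sum_{m\le n}Z_m,\qquad Z_m=\sum_{l(t)<m}|y_t|\,(e_{t-2^{-m}}+e_{t+2^{-m}}).$$
The first term has norm at most $\sqrt n$, and $\|Z_m\|\le2$. For $j<m$, the function $Z_j$ is linear on the support of each hat of level $m$, so
$$(Z_j,Z_m)=2^{-m/2}\sum_{l(t)<m}|y_t|\,\big[Z_j(t-2^{-m})+Z_j(t+2^{-m})\big].$$
If $l(t)<j$, then $Z_j(t\pm2^{-m})\le Z_j(t\pm2^{-j})$. These terms contribute $\mathcal O(2^{(j-m)/2})$, and $\mathcal O(n)$ after summation over $j<m\le n$.

If $l(t)\ge j$, then $Z_j$ is concave on $\operatorname{supp}\phi_t$, and the bracket is at most $2Z_j(t)$. Write $Z_{\le l}=\sum_{j\le l}Z_j\in V_l$. After summation these terms contribute
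$$\lesssim\sum_{l\le n}2^{-l/2}\sum_{l(t)=l}|y_t|Z_{\le l}(t)\lesssim\sum_{l\le n}\Big(\sum_{l(t)=l}y_t^2\Big)^{1/2}\|Z_{\le l}\|\le\sqrt n\|Z\|.$$
Thus $\|Z\|^2\lesssim n+\sqrt n\|Z\|$, which proves the upper bound.

Formula (3.9) holds for $G_n$ with $\chi$ replaced by a partial sum. The partial sums converge in $L^1$, and $\int\chi=-\sqrt2$. For $u\in C^2$, the numbers $2^{l(t)/2}(G_nu)_t$ are therefore bounded. They equal $u''(t)/\sqrt2+o(1)$ as $l(t)$ and $n-l(t)$ tend to infinity. Hence $\|G_nu\|^2/n\to\|u''\|^2/4$. By the upper bound and density, this holds on all of $X$. ∎

**3.3 Tensor products.** Let $E_q(f)=\sum_{|\boldsymbol m|=q}\|Q_{\boldsymbol m}f\|^2$.

**LEMMA 3.5.** *Let $\theta\ne1$ and let $f\ne0$ be admissible. Then $E_q(f)\lesssim2^{-\sigma q}q^\kappa\|f\|^2_{X^{\otimes d}}$, with a constant independent of $f$. There is an $m_0$ such that, for all large $n$,*
$$\sum_{|q-n|\le m_0}E_q(f)\gtrsim2^{-\sigma n}n^\kappa.$$
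*Furthermore, every nonzero $f\in\mathcal H^2$ satisfies $\|f-P_{I_\ell}f\|^2\asymp16^{-\ell}\ell^{d-1}$ for large $\ell$.*

*Proof.* The operators $T_n=\rho_n^{-1}H_n:X\to L^2$ are uniformly bounded, and hence so are $T_{\boldsymbol n}=\bigotimes_jT_{n_j}$. We claim that $\|T_{\boldsymbol n}f\|\ge c>0$ whenever $\min_jn_j$ is large enough.

Otherwise, take a sequence with $\min_jn_j\to\infty$ and $T_{\boldsymbol n}f\to0$. Pass to a subsequence along which each $T_{n_j}^*T_{n_j}$ converges weakly to an operator $\Lambda_j\ge0$ on $X$. By Lemma 3.4, each $\Lambda_j$ is injective. Hence $\bigotimes_j\Lambda_j$ is nonnegative and injective. Its quadratic form at $f$ equals $\lim\|T_{\boldsymbol n}f\|^2=0$, a contradiction.

By the definition of $Q_m$,
$$Q_n\lesssim H_n^2\le\sum_m\min\{1,4^{p(m-n)}\}Q_m.\tag{3.11}$$
Put $\nu_{\boldsymbol m}=\|Q_{\boldsymbol m}f\|^2/\prod_j\rho_{m_j}^2$. Since $0<\sigma<2p$, taking tensor products in (3.11) gives, for some $\varepsilon>0$,
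$$\nu_{\boldsymbol n}\lesssim\|T_{\boldsymbol n}f\|^2\lesssim\sum_{\boldsymbol m}\nu_{\boldsymbol m}2^{-\varepsilon\|\boldsymbol m-\boldsymbol n\|_1}.$$
So $\nu_{\boldsymbol m}\lesssim\|f\|^2_{X^{\otimes d}}$. For large $m_0$ the terms with $\|\boldsymbol m-\boldsymbol n\|_1>m_0$ are negligible. Therefore
$$\sum_{\|\boldsymbol m-\boldsymbol n\|_1\le m_0}\|Q_{\boldsymbol m}f\|^2\gtrsim\prod_j\rho_{n_j}^2$$
whenever $\min_jn_j$ exceeds a fixed threshold. Now sum over $|\boldsymbol n|=n$, and note that each $\boldsymbol m$ is counted a bounded number of times. Both claims on $E_q$ follow from $\sum_{|\boldsymbol n|=n}\prod_jn_j^\gamma\asymp n^\kappa$, which remains true with the threshold for large $n$.

For the last claim, repeat the argument on $H^2\cap H_0^1$. Replace $H_n$ by $1-P_{n-1}$ and $Q_m$ by $P_m-P_{m-1}$, where $P_0=0$. Take $\sigma=4$, $\gamma=0$, and $p=3$ in (3.11). The interpolation bound and (3.10) replace Lemma 3.4. With these projections, $\|f-P_{I_\ell}f\|^2=\sum_{q\ge\ell+d}E_q(f)$. ∎

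## 4 The error of the estimator

We now determine the integrated bias and the optimal risk. We then return to $\theta=0$ for the pointwise bias and cross validation.

**4.1 Integrated bias.**

**THEOREM 4.1.** *Let $\theta\ne1$ and let $f\ne0$ be admissible. There are integers $n_0,c_0$ such that, whenever $n=n(\lambda)\ge n_0$ and $I\supset I_{n+c_0}$,*
$$\|f-S_\lambda f\|^2\asymp2^{-\sigma n}n^\kappa.$$
*For $\theta=0$ this is $\lambda/\log^2(1/\lambda)$, in every dimension.*

*Proof.* Put $w=\lambda(K+\lambda)^{-1}f$ and $\eta=1/(2p)$. Then
$$\|w\|^2\asymp\sum_qE_q(f)\min\{1,4^{p(q-n)}\}.$$
The form $(w,(K/\lambda)^\eta w)$ is comparable to the same sum with the extra factor $2^{(n-q)/2}$. By Lemma 3.5 and $2p-\sigma\ge1$, both are $\asymp2^{-\sigma n}n^\kappa$.

Let $\Delta=K-K_I$. By Lemma 3.2,
$$\Delta\le\delta\lambda(K/\lambda)^\eta\le\delta(K+\lambda),$$
where $\delta\to0$ as $c_0\to\infty$. If $\delta\le\frac12$, then
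$$K_I+\lambda\ge\tfrac12(K+\lambda),\qquad \Delta(K_I+\lambda)^{-1}\Delta\le2\delta\Delta,\qquad (w,\Delta w)\lesssim\delta\lambda2^{-\sigma n}n^\kappa.\tag{4.12}$$
Since $f-S_\lambda f=w+(K_I+\lambda)^{-1}\Delta w$, we get
$$\|f-S_\lambda f-w\|^2\le2\delta\lambda^{-1}(w,\Delta w)\lesssim\delta^22^{-\sigma n}n^\kappa.$$
It remains to choose $c_0$ large. ∎

**4.2 Optimal risk.** We write $\mathrm{MISE}(\ell,\lambda)$ for (2.2) on the grid $I_\ell$.

**THEOREM 4.2.** *Let $\theta\ne1$ and let $f$ be an admissible density. Uniformly for all large $\ell$ and $M$,*
$$\inf_{\lambda\ge0}\mathrm{MISE}(\ell,\lambda)\asymp\|f-P_{I_\ell}f\|^2+\min\{N_\ell/M,\ r_\theta(M)\}.$$
*If $2^\ell\ge\sqrt M$, the infimum is $\asymp r_\theta(M)$.*

*Proof.* The MISE is always at least $\|f-P_{I_\ell}f\|^2$. Let $n=n(\lambda)$, and enlarge $n_0$ so that Lemma 3.1 applies.

- If $n<n_0$, the bias is at least $\lambda\|f\|/(1+\lambda)\gtrsim1$.
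- If $n>\ell-c_0$, the variance is $\gtrsim N_\ell/M$.
- Otherwise, Theorem 4.1 and Lemma 3.1 give $\mathrm{MISE}\asymp2^{-\sigma n}n^\kappa+N_n/M\gtrsim r_\theta(M)$.

This proves the lower bound. Let $n_*$ minimize (2.4), so that $N_{n_*}/M\asymp r_\theta(M)$. If $n_*\le\ell-c_0$, the choice $\lambda=\lambda_{n_*}$ gives the order $r_\theta(M)$. If not, then $N_\ell/M\lesssim r_\theta(M)$, and we take $\lambda=0$. Finally, $2^{n_*}=o(\sqrt M)$ in every row of Table 1. ∎

Thus, for $\theta\ne1$, the penalty changes the order of the risk only on grids so fine that $N_\ell/M\gg r_\theta(M)$. The next theorem describes the exception. The upper bound in part (a) is the usual source condition argument, cf. [6]. Its rate for $\theta=1$ is the familiar one for tensor product smoothing splines [9].

**THEOREM 4.3.** *(a) Let $\theta\ge0$, and let $f=Kg$ be a continuous density with $g\in L^2$. If $2^\ell\ge\sqrt M$ and $M$ is large, then*
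$$\inf_\lambda\mathrm{MISE}(\ell,\lambda)\asymp\big(M^{-1}(\log M)^{d-1}\big)^{2p/(2p+1)}.$$
*For $\theta=1$ this applies to every density in $\mathcal H^2$.*

*(b) For every density $f\in\mathcal H^2$ and large $M$,*
$$\inf_{\ell,\lambda}\mathrm{MISE}(\ell,\lambda)\asymp\begin{cases}M^{-4/5}(\log M)^{4(d-1)/5},&\theta=1,\\ M^{-4/5}(\log M)^{d-1},&\theta\ne1.\end{cases}$$
*The second rate is already attained with $\lambda=0$.*

*Proof.* (a) If $\|K-K_I\|\le\lambda$, then
$$\|f-S_\lambda f\|=\lambda\|(K_I+\lambda)^{-1}Kg\|\le2\lambda\|g\|.$$
The bias is always at least $\lambda\|f\|/(1+\lambda)$. By Lemma 3.1, we have to minimize $4^{-pn}+N_n/M$. The minimizer satisfies $\|K-K_I\|\le\lambda_n$, because $2^\ell\ge\sqrt M$. Values $n(\lambda)\ge\ell$ give a variance $\gtrsim M^{-1/2}$ and do not help.

For $\theta=1$, (2.3) gives $k(-u'')=2u$. Hence $\mathcal H^2$ lies in the range of $K$.

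(b) For $\theta\ne1$, insert the last claim of Lemma 3.5 into Theorem 4.2. We have
$$\min_\ell\big(16^{-\ell}\ell^{d-1}+N_\ell/M\big)\asymp M^{-4/5}(\log M)^{d-1}\lesssim r_\theta(M).$$
Bounded levels leave a bias bounded away from zero.

For $\theta=1$, the upper bound is (a). With $q=\min\{\ell,n(\lambda)\}$, the two lower bounds on the bias and Lemma 3.1 give $\mathrm{MISE}\gtrsim16^{-q}+N_q/M$. This is the matching lower bound. ∎

**4.3 Pointwise bias.** From here on, $\theta=0$. Let $G$ be the limit of (3.5). Let $G^{(j)}f(\boldsymbol x)$ denote the entry at $x_j$ of $G$ applied to $f$ in the $j$th variable, with the other coordinates of $\boldsymbol x$ fixed.

**THEOREM 4.4.** *Let $0\ne f\in\mathcal H^1$ and $\boldsymbol x\in\mathcal D^d$. As $\lambda\to0$, uniformly over grids $I\supset I_{n(\lambda)+c_0}$,*
$$\log_2(1/\lambda)\,\big(f-S_\lambda f\big)(\boldsymbol x)\longrightarrow2\sum_{j=1}^dG^{(j)}f(\boldsymbol x).$$
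*The limit is nonzero for at least one $\boldsymbol x\in\mathcal D^d$.*

*Proof.* Define
$$J_s(u,v)=\langle\alpha(u),\alpha(v)\rangle-(u,(K+2^{-s})^{-1}v),\qquad J_s(u)=J_s(u,u).$$
The quantity $J_s(u)$ decreases in $s$.

*Step 1: one dimension.* Fix a finite sum of hats $v$. For large $n$, the vector $g=G_nv=Gv$ is fixed and finitely supported. Let $\tilde J_n(v)$ be defined like $J_n(v)$, with $k_{\le n}$ in place of $k$. Testing (3.7) with $v$ gives $\tilde J_n(v)=\langle g,B^{-1}g\rangle$. By (3.8) and $B^{-2}\asymp D^{-2}$,
$$\tilde J_n(v)=\langle g,D^{-1}g\rangle-\langle B^{-1}g,(B-D)D^{-1}g\rangle=\frac2n\|g\|^2+\mathcal O(n^{-5/4}).$$
Since $k+\lambda_n/3\le k_{\le n}+\lambda_n\le k+\lambda_n$, we have $J_{n+2}(v)\le\tilde J_n(v)\le J_n(v)$. Hence $sJ_s(v)\to2\|Gv\|^2$. In particular, $\|k^{-1/2}v\|=\|\alpha(v)\|$.

*Step 2: tensor products.* Let $\mu_v$ be the spectral measure of $-\log_2k$ at the vector $k^{-1/2}v$. Then
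$$J_s(v)=\int\frac{d\mu_v(z)}{1+2^{s-z}}.$$
Outside $|z-s|\le\sqrt s$, the integrand is within $2^{-\sqrt s}$ of the indicator of $z>s$. So, for any finite measure, the integral is asymptotic to $c/s$ exactly when the mass of $(s,\infty)$ is.

For $v=\bigotimes_jv_j$, the corresponding measure is the convolution of the $\mu_{v_j}$. If probability measures have tails $\sim c_j/s$, their convolution has tail $\sim\sum_jc_j/s$ [3, Sec. VIII.8]. Polarization in each factor now gives, for all finite sums of hats,
$$sJ_s(u,v)\to\mathcal E(u,v):=2\sum_j\langle\Gamma_ju,\Gamma_jv\rangle.\tag{4.13}$$
Here $\Gamma_j=\alpha\otimes\dots\otimes G\otimes\dots\otimes\alpha$, with $G$ in position $j$. By Lemma 3.4, $\Gamma_j$ is bounded and injective on $\mathcal H^1$.

By Lemma 3.5, $K^{-1/2}$ is bounded from $\mathcal H^1$ to $L^2$. So $\|K^{-1/2}u\|=\|\alpha(u)\|$ extends to $\mathcal H^1$, and
$$0\le J_s(u)\lesssim\sum_qq^{-2}\min\{1,2^{q-s}\}\|u\|_{\mathcal H^1}^2\lesssim\|u\|^2_{\mathcal H^1}/s.$$
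Thus (4.13) extends to $\mathcal H^1$ by density.

*Step 3: evaluation.* The sum $v_{\boldsymbol x}=\sum_{\boldsymbol t}\phi_{\boldsymbol t}(\boldsymbol x)\phi_{\boldsymbol t}$ is finite, and equals $K_I(\cdot,\boldsymbol x)$ for small $\lambda$. Hence
$$(f-S_\lambda f)(\boldsymbol x)=\langle\alpha(f),\alpha(v_{\boldsymbol x})\rangle-(f,(K_I+\lambda)^{-1}v_{\boldsymbol x}).$$
The operator $(K_I+\lambda)^{-1}-(K+\lambda)^{-1}$ is nonnegative. By (4.12), its quadratic form at $f$ is at most $2\lambda^{-2}(w,\Delta w)\lesssim n(\lambda)^{-2}$. The same bound holds at $v_{\boldsymbol x}$. So the bias equals $J_s(f,v_{\boldsymbol x})+\mathcal O(s^{-2})$, with $s=\log_2(1/\lambda)$.

In one dimension, $Gv_x$ is the unit vector at $x$, and $\langle\alpha(u),\alpha(v_x)\rangle=u(x)$. Therefore $\mathcal E(f,v_{\boldsymbol x})=2\sum_jG^{(j)}f(\boldsymbol x)$. Finally, the $v_{\boldsymbol x}$ span all finite sums of hats, and $\mathcal E(f,f)>0$. So $\mathcal E(f,v_{\boldsymbol x})$ cannot vanish for all $\boldsymbol x$. ∎

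A few grid points suffice to produce an error of this size. This matters for adaptive refinement, and the next result allows both $I$ and $\lambda$ to depend on the data.

**THEOREM 4.5.** *Let $f\in\mathcal H^1$ be a density. There are $\boldsymbol t\in\mathcal D^d$ and $c>0$ with the following property. If $n\to\infty$ and $2^n=o(M)$, then with probability tending to one,*
$$\|\hat f_\lambda-f\|_\infty\ge c/n$$
*for all $\lambda\ge2^{-n}$ and all grids that contain $\boldsymbol t$ and the points $\boldsymbol t\pm2^{-m}\boldsymbol e_1$, $l(t_1)<m\le n$.*

*Proof.* Choose $\boldsymbol t$ with $g=(\Gamma_1f)_{\boldsymbol t}\ne0$, and put
$$\psi=\phi_{\boldsymbol t}-\tfrac12\sum_{l(t_1)<m\le n}\big(\phi_{\boldsymbol t-2^{-m}\boldsymbol e_1}+\phi_{\boldsymbol t+2^{-m}\boldsymbol e_1}\big)=\phi(2^n(x_1-t_1))\prod_{j\ge2}\phi_{t_j}(x_j).$$
Then $0\le\psi\le1$, $\int\psi\le2^{-n}$, $\|\alpha(\psi)\|_1\le n$ and $\langle\alpha(f),\alpha(\psi)\rangle\to g$.

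The variable $\zeta=M^{-1}\sum_i\psi(\boldsymbol x_i)-(f,\psi)$ has variance $\lesssim2^{-n}/M$, so $2^n\zeta\to0$ in probability. Testing (2.1) with $\psi$ gives
$$\lambda\langle\alpha(f),\alpha(\psi)\rangle=\zeta-(\hat f_\lambda-f,\psi)-\lambda\langle\alpha(\hat f_\lambda-f),\alpha(\psi)\rangle.$$
Every surplus is at most $2^d$ times the supremum norm. Hence $|g|-o(1)\le2^n|\zeta|+(1+2^dn)\|\hat f_\lambda-f\|_\infty$. ∎

**4.4 Selection of the regularization parameter.** Split the sample into a fixed number, at least two, of folds whose sizes differ by at most one. For each fold, compute $\hat\alpha$ from the other folds and the right-hand side $b_T$ from the fold itself. The rule of [11] uses the residual $\varrho(\lambda)=\|R\hat\alpha-b_T\|$. Let $\hat\lambda$ minimize over $[0,1]$ the sum of these residuals, or the sum of their squares. We write $\asymp_P$ if a ratio and its reciprocal are bounded in probability. Put
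$$\lambda_*=M^{-1/2}(\log M)^{(d-1)/2}.$$

**THEOREM 4.6.** *Let $f\in\mathcal H^1$ be a density, and let $I=I_\ell$ with deterministic levels satisfying $2^\ell\lambda_*\to\infty$. Then*
$$\hat\lambda\asymp_P\lambda_*,\qquad \|\hat f_{\hat\lambda}-f\|^2\asymp_P\lambda_*\asymp\log M\cdot\inf_\lambda\mathrm{MISE}(\ell,\lambda).$$

*Proof.* The last relation follows from the proof of Theorem 4.2, since $2^{-n_*}\asymp\lambda_*\log M$. Note also that $N_{n(\lambda_*)}/M\asymp\lambda_*$.

Let $T\beta=\sum_{\boldsymbol t\in I}\beta_{\boldsymbol t}\phi_{\boldsymbol t}$, so that $R=T^*T$ and $K_I=TT^*$. The matrix $U_\lambda=R(R+\lambda)^{-1}$ has the same nonzero eigenvalues as $S_\lambda$. Put $\Phi(\boldsymbol x)=(\phi_{\boldsymbol t}(\boldsymbol x))_{\boldsymbol t\in I}$ and $\bar b=T^*f$. The covariance $\Sigma$ of $\Phi(\boldsymbol x_1)$ satisfies $\Sigma\le\|f\|_\infty R$.

*Step 1: quadratic forms.* Let $\xi$ be the centered mean of $m\asymp M$ of the vectors $\Phi(\boldsymbol x_i)$. Let $W$ be a function of $R$ with $0\le W\le U_\lambda$, where $\lambda\ge1/M$. Then
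$$\begin{aligned}\mathbb E\langle\xi,W\xi\rangle&=m^{-1}\big(\operatorname{tr}(fTWT^*)-(f,TWT^*f)\big),\\ \operatorname{Var}\langle\xi,W\xi\rangle&\lesssim M^{-2}\operatorname{tr}\big((WR)^2\big)+M^{-3}(\log M)^{2d}.\end{aligned}\tag{4.14}$$
Indeed, the off-diagonal terms contribute at most $2m^{-2}\operatorname{tr}((W\Sigma)^2)$ to the variance. For the diagonal terms it suffices to show that $\|U_\lambda^{1/2}\Phi(\boldsymbol x)\|^2\lesssim(\log M)^d$.

For each level vector, at most one hat is nonzero at $\boldsymbol x$. The part of $\Phi(\boldsymbol x)$ with $l(\boldsymbol t)\le2\log_2M$ therefore has squared norm $\lesssim(\log M)^d$. On the remaining part we use $U_\lambda\le MR$. This bounds its contribution to the norm by $M^{1/2}\sum_{|\boldsymbol l|>2\log_2M}2^{-|\boldsymbol l|/2}\lesssim1$.

*Step 2: one fold.* Write the training and test right-hand sides as $\bar b+\xi$ and $\bar b+\zeta$, with $\xi,\zeta$ independent. Then
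$$\varrho(\lambda)^2=\|(1-U_\lambda)\bar b\|^2+Y_1-2Y_2-2Y_3+\|\zeta\|^2,$$
$$Y_1=\|U_\lambda\xi\|^2,\qquad Y_2=\langle U_\lambda\xi,\zeta\rangle,\qquad Y_3=\langle(1-U_\lambda)\bar b,U_\lambda\xi-\zeta\rangle.$$
The first term is $\gtrsim\lambda^2$ on $[0,1]$, because $\|R\|\le1$ and $\|\bar b\|\gtrsim1$. At $\lambda_*$, by (4.12), it is at most
$$\lambda_*^2(f,(K_I+\lambda_*)^{-1}f)\le2\lambda_*^2\|K^{-1/2}f\|^2\lesssim\lambda_*^2.$$

We have $U_\lambda'=-R(R+\lambda)^{-2}$ and $Y_3'=\langle U_\lambda'\bar b,(1-2U_\lambda)\xi+\zeta\rangle$. The covariance bound gives
$$\mathbb E|Y_1'|\lesssim\frac{\operatorname{tr}S_\lambda^3}M,\qquad \mathbb E|Y_2'|\lesssim\frac{(\operatorname{tr}S_\lambda^4)^{1/2}}M,\qquad \mathbb E|Y_3'|\lesssim\frac{\|S_\lambda^2f\|}{\sqrt M}\lesssim\lambda_*.$$
By Lemma 3.1, $\mathbb E|Y_1'|\lesssim\lambda_*$ for $\lambda\ge\lambda_*$. Also $\mathbb E\int_0^1|Y_2'|\,d\lambda\lesssim1/M\lesssim\lambda_*^2$.

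*Step 3: large $\lambda$.* The variable $\lambda_*^{-1/2}\int_{\lambda_*}^1(|Y_1'|+|Y_3'|)s^{-3/2}\,ds$ has bounded expectation. Hence there is a variable $Z$ with $\mathbb EZ\lesssim1$ such that
$$\varrho(\lambda)^2-\varrho(\lambda_*)^2\ge c\lambda^2-Z\lambda_*^{1/2}\lambda^{3/2}\qquad(\lambda_*\le\lambda\le1).$$
If the constant $a$ is large, this is positive for all $\lambda\ge a\lambda_*$ with probability close to one.

*Step 4: small $\lambda$.* Since $Y_1$ decreases in $\lambda$, all $\lambda\le\lambda_*/a$ satisfy
$$\varrho(\lambda)^2-\varrho(\lambda_*)^2\ge\langle\xi,W\xi\rangle-Z'\lambda_*^2,\qquad W=U_{\lambda_*/a}^2-U_{\lambda_*}^2.$$
Here $Z'$ does not depend on $a$, and $\mathbb EZ'\lesssim1$. We have
$$TWT^*=2\int_{\lambda_*/a}^{\lambda_*}S_s^3\,ds.$$
For fixed $a$ and large $M$, Lemma 3.1 and (4.14) give $\mathbb E\langle\xi,W\xi\rangle\ge c\lambda_*^2\log a$, with $c$ independent of $a$. Moreover $\operatorname{tr}((WR)^2)\lesssim\lambda_*^2N_{n(\lambda_*/a)}\to0$, so the standard deviation is $o(\lambda_*^2)$.

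Thus, for large $a$ and $M$, with probability close to one, every fold strictly prefers $\lambda_*$ to every $\lambda\notin[\lambda_*/a,a\lambda_*]$. This proves $\hat\lambda\asymp_P\lambda_*$.

*Step 5: the error.* Now let $\xi$ come from the full sample. Then $\hat f_\lambda-S_\lambda f=T(R+\lambda)^{-1}\xi$. Apply (4.14) with $W=U_{\lambda_*}(1-U_{\lambda_*})$, for which $WR=\lambda_*U_{\lambda_*}^2$. The variable
$$\langle\xi,W\xi\rangle=\lambda_*\|\hat f_{\lambda_*}-S_{\lambda_*}f\|^2$$
has mean $\asymp\lambda_*^2$ and standard deviation $o(\lambda_*^2)$. On $[\lambda_*/a,a\lambda_*]$, the norm $\|\hat f_\lambda-S_\lambda f\|$ stays within a factor $a$ of its value at $\lambda_*$. By Theorem 4.1, the squared bias there is $\mathcal O(\lambda_*/\log^2M)$. Hence $\|\hat f_{\hat\lambda}-f\|^2\asymp_P\lambda_*$. ∎

## 5 Examples

Both examples are exact calculations for $\theta=0$. We report no simulations.

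**5.1 A beta density.** The synthetic data in [11] include the density $f(x)=105x^2(1-x)^4$. Put
$$e(h)=\tfrac12\big[f(\tfrac12+h)+f(\tfrac12-h)\big]-f(\tfrac12)=105\big(h^6-h^4/4-h^2/16\big).$$
Formula (3.5) gives
$$(Gf)_{1/2}=\tfrac12f(\tfrac12)-\tfrac12\sum_{m\ge2}e(2^{-m})=\frac{109}{96}.$$
On the grids of Theorem 4.4, therefore,
$$f(\tfrac12)-\mathbb E\hat f_\lambda(\tfrac12)\sim\frac{109}{48\log_2(1/\lambda)}.$$
To halve this bias, one has to square $\lambda$.

**5.2 The Takagi density.** Applying $k$ to the constant $1$ gives
$$k1=\sum_t2^{-l(t)}\phi_t=\sum_{j\ge0}2^{-j}\operatorname{dist}(2^jx,\mathbb Z).$$
This is Takagi's nowhere differentiable function, whose hat expansion is classical [4]. Its integral is $\frac12$, so $f=2^dK1$ is a continuous density.

By Theorem 4.3(a), on grids with $2^\ell\ge\sqrt M$ its optimal MISE has order $M^{-2/3}(\log M)^{2(d-1)/3}$. By Theorem 4.2, this is smaller by a power of $M$ than the optimal MISE of every density in $\mathcal H^1$ on the same grids.

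## 6 Conclusions

For the densities considered here, the sum of squared surpluses is a poor substitute for a bandwidth. When the grid is fine enough for the penalty to do the smoothing, it leaves a logarithmic bias at grid points and limits the MISE to $M^{-1/2}$, up to logarithms. The rate $M^{-4/5}$ is still available for densities in $\mathcal H^2$, but then the level of the grid has to do the smoothing.

Replacing the identity by $\operatorname{diag}(2^{l(\boldsymbol t)})$ gives the rate $M^{-4/5}(\log M)^{4(d-1)/5}$ for these densities on all sufficiently fine regular grids, and keeps the penalty matrix diagonal. For $d\ge2$, no other weight $2^{\theta l(\boldsymbol t)}$ with $\theta\ge0$ attains this rate on regular grids.

Our results are asymptotic, with constants that depend on $d$ and $f$, and they do not contradict the finite-sample accuracy reported in [11]. We have not treated bases with boundary points or densities that are nonzero on the boundary.

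## References

[1] B. Bohn and M. Griebel. Error estimates for multivariate regression on discretized function spaces. *SIAM J. Numer. Anal.*, 55, 2017.

[2] H.-J. Bungartz and M. Griebel. Sparse grids. *Acta Numerica*, 13:147–269, 2004.

[3] W. Feller. *An Introduction to Probability Theory and Its Applications, Vol. II*. Wiley, 2nd edition, 1971.

[4] M. Hata and M. Yamaguti. The Takagi function and its generalization. *Japan J. Appl. Math.*, 1:183–199, 1984.

[5] M. Hegland, G. Hooker, and S. Roberts. Finite element thin plate splines in density estimation. *ANZIAM J.*, 42, 2000.

[6] Y. Kazashi and F. Nobile. Density estimation in RKHS with application to Korobov spaces in high dimensions. *SIAM J. Numer. Anal.*, 2023. arXiv:2108.12699.

[7] L. Krenz. *Integration of Prior Knowledge for Regression and Classification with Sparse Grids*. Bachelor's thesis, TU München, 2016.

[8] Y. Li, H. Zhang, and Q. Lin. On the saturation effect of kernel ridge regression. In *ICLR*, 2023. arXiv:2405.09362.

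[9] Y. Lin. Tensor product space ANOVA models. *Ann. Statist.*, 28:734–755, 2000.

[10] P. Oswald. Estimates for generalized sparse grid hierarchical basis preconditioners. arXiv:1803.01782, 2018.

[11] B. Peherstorfer, D. Pflüger, and H.-J. Bungartz. Density estimation with adaptive sparse grids for large data sets. In *SDM*, 2014.

[12] D. Pflüger. *Spatially Adaptive Sparse Grids for High-Dimensional Problems*. Dr. Hut, 2010.

[13] J. Rice and M. Rosenblatt. Smoothing splines: regression, derivatives and deconvolution. *Ann. Statist.*, 11:141–156, 1983.

[14] S. G. Roberts and S. Bolt. A note on the convergence analysis of a sparse grid multivariate probability density estimator. *ANZIAM J.*, 50:C858–C870, 2009.

[15] Z. Ye, H. Tan, X. Wang, and Z. He. Density estimation via periodic scaled Korobov kernel method with exponential decay condition. arXiv:2506.15419, 2025.
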